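# Connected $k$-center clustering on graphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial and relational data often consist of units that carry covariates and are linked by a graph. A useful cluster of such units has similar covariates and is also connected in the graph. The connected $k$-center problem asks for a partition into at most $k$ connected clusters whose largest covariate radius is as small as possible. Unless P = NP, it has no constant-factor approximation on general graphs. The best previous guarantee for arbitrary covariate metrics, $O(\log^2k)$, had not been improved even for planar graphs. We give a polynomial-time constant-factor approximation for planar graphs. More generally, for each fixed $h$, we obtain the factor $O(\log^2h)$ on graphs with no $K_h$ minor, whatever the number of nodes, the number of clusters and the metric. Consequently, if P $\ne$ NP, a minor-closed class admits a constant-factor approximation exactly when it is not the class of all graphs. All guarantees hold against the best clustering with overlaps allowed.

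*Keywords:* Approximation algorithm; Connected clustering; Graph minor; Node attribute; Planar graph.

## 1. INTRODUCTION

Many data sets describe the same units in two ways. A tide gauge has a record of sea levels and a set of neighbouring gauges, and a census tract has a demographic profile and a set of bordering tracts. Clusters formed from the covariates alone can be scattered across the map, while clusters formed from the graph alone can be very heterogeneous. One way to use both sources is to optimize homogeneity of the covariates and impose connectivity as a constraint (Ge et al., 2008).

**Definition 1.** (Connected $k$-center) Given a graph $G$, a metric $d$ on its nodes and an integer $k$, partition the nodes into at most $k$ clusters that induce connected subgraphs. Choose a center in each cluster so as to minimize the largest distance from a node to its center. The connected $k$-diameter problem minimizes the largest cluster diameter instead.

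The metric need not be related to the graph. The difficulty comes from disjointness, because one node may be needed to connect several clusters. If overlaps are allowed, the greedy method of Hochbaum & Shmoys (1986) adapts to give a factor of two.

Existing guarantees for disjoint clusters either grow with $k$ or restrict the input. Drexler et al. (2022) gave an $O(\log^2k)$-approximation in general, a constant factor for metrics of bounded doubling dimension, and an exact $k$-center algorithm for trees. Eube & Röglin (2025) proved that the general problem is $\Omega(\log^*k)$-hard to approximate. For graphs of treewidth $w$, they gave exact algorithms that are polynomial when $w$ is fixed, and constant-factor algorithms that are fixed-parameter tractable in $\max(w,k)$. The median objective behaves differently and is studied by Eube et al. (2025) and Chatterjee et al. (2026).

These results leave open the basic spatial case. The adjacency graph of a map is planar but can have large treewidth, and covariates such as time series need not be low-dimensional. To our knowledge, no bound independent of $k$ was known for planar graphs with an arbitrary metric.

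This work resolves the question for planar graphs and for every other minor-closed class. On graphs with no $K_h$ minor, the factor $O(\log^2k)$ can be replaced by $O(\log^2h)$, in polynomial time for each fixed $h$. With running time polynomial in all parameters, we obtain $O(h\log^2h)$ for these graphs and $O(\log^2w)$ for graphs of treewidth $w$.

Our method starts, as does that of Drexler et al. (2022), from overlapping clusters, and makes them disjoint in rounds. The new step removes a small number of connected sets, called anchors, after which every local part of the remaining graph has a small covering number in covariate space. The anchors are counted by a density argument like that in the closure lemma of Drange et al. (2016). Carrying out this step in a suitably enlarged graph makes the dependence on $h$ polylogarithmic.

We also need to decompose intersection graphs of connected sets. Lee (2017) extended the chopping method of Klein et al. (1993) to such graphs. Davies (2025) and Chang et al. (2025) showed that in the planar case they are metrically close to planar graphs. A constant factor for planar graphs could also be extracted from that work and the framework of Drexler et al. (2022), although we have not seen this observed. Chopping doubles the number of colours in each round, so it leads to bounds exponential in $h$. We instead adapt the cop decomposition (Andreae, 1986; Abraham et al., 2019) in the buffered form of Chang et al. (2024), which Filtser (2024) used to construct sparse covers.

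The algorithm is described in §2 and its guarantees are stated in §3.

## 2. METHODOLOGY

### 2.1. Notation

Let $G=(V,E)$ have $n$ nodes and at most $k$ components. Distinct nodes may be at distance zero under $d$. A node set is connected if it induces a connected subgraph, and two sets are adjacent if an edge joins them. Radii and diameters refer to $d$ unless another distance is named. All constants hidden by $O(\cdot)$ are absolute.

Let $\mathrm{OPT}$ be the least $\Delta$ such that $V$ can be covered by at most $k$ connected sets of diameter at most $\Delta$, with overlaps allowed. A partition into at most $k$ connected sets of diameter at most $\alpha\,\mathrm{OPT}$ is called an $\alpha$-partition. It is an $\alpha$-approximation for connected $k$-diameter. With any choice of centers, it is a $2\alpha$-approximation for connected $k$-center.

For a family $\mathcal F$ of nonempty sets, $I(\mathcal F)$ is the graph on its members in which two members are joined when they intersect.

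**Definition 2.** (Bounded colouring) A $(c,L)$-colouring of $\mathcal F$ gives each member one of $c$ colours, so that any two members in the same monochromatic component of $I(\mathcal F)$ are at distance at most $L$ in $I(\mathcal F)$.

### 2.2. From overlapping clusters to disjoint clusters

An instance is *normalized* if $G$ is connected and we are given connected sets $S_1,\ldots,S_k$ of diameter at most one, with distinct roots $s_j\in S_j$, such that every node and every edge lies inside some $S_j$. In particular, every edge has length at most one. The reduction to this case is given in §2.3.

A *cell* is a connected set of $G$ with diameter at most one. For $W\subseteq V$, a *piece* of $W$ is a component of some $G[S_j\cap W]$, so every piece is a cell.

The algorithm uses an auxiliary graph $G^+$ on $V$ that contains $G$. Its additional edges may be arbitrarily long and are never used to connect a cluster. The *links* of $W$ are the pieces of $W$ and the edges of $G^+[W]$, regarded as two-element sets. They form a family $\mathcal L_W$.

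**Algorithm 1.** Anchored connected clustering.

Given a normalized instance, a graph $G^+$ and positive integers $c,L,t$:

*Step* 1. Make each root a one-node anchor, and let $W$ denote the set of nodes in no anchor. Suppose that, for some link $P$, the links within distance $L$ of $P$ in $I(\mathcal L_W)$ are together adjacent in $G^+$ to at least $t$ anchors. For $t$ of these anchors, choose a path of length at most $L$ from $P$ to a link adjacent to that anchor. Make the union of the links on these paths a new anchor, and update $W$. Repeat while possible.

*Step* 2. Write each anchor as a union of at most $2t(L+1)$ cells and mark one node in each cell. Cover the marked nodes by at most $2k$ disjoint connected clusters, using Lemma 2.

*Step* 3. Extend the clusters over the anchors, using Lemma 1.

*Step* 4. Find a $(c,L)$-colouring of $\mathcal L_W$. For each colour in turn, extend the clusters over the pieces of that colour, using Lemma 1.

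*Step* 5. If there is more than one cluster, partition the adjacency graph of the clusters in $G$ into stars with at least two vertices each, and merge each star.

Step 2 is possible because a link is either a cell or the union of two one-node cells. Step 5 is possible because the components of a minimal edge cover are stars.

### 2.3. Setting the scale

Fix $\Delta\ge0$. While some node $s$ is uncovered, make it a root and cover its component in $G[\{v:d(s,v)\le\Delta\}]$. This component has diameter at most $2\Delta$, and it contains every connected set of diameter at most $\Delta$ that contains $s$. If $\Delta\ge\mathrm{OPT}$, no set in an optimal cover contains two roots, so at most $k$ roots are chosen.

Choose the least $\Delta$, among zero and the pairwise distances, that produces at most $k$ roots. Then $\Delta\le\mathrm{OPT}$. If $\Delta=0$, the sets are already disjoint and optimal. Otherwise, divide $d$ by $2\Delta$ and delete every edge that lies inside none of the sets. Each component of the resulting graph is a normalized instance. We treat it separately, with $k$ replaced by its number of roots and $G^+$ restricted to its nodes.

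## 3. THEORY

### 3.1. Graphs with an excluded minor

The following property is what Step 4 requires of the auxiliary graph. It passes to induced subgraphs.

**Definition 3.** (Tame graph) A graph $G^+$ is $(c,L)$-tame if, for every node set $W$, each family of connected sets of $G^+[W]$ that includes all edges of $G^+[W]$ has a $(c,L)$-colouring.

We construct tame graphs from the structure theory of graph minors. In a tree decomposition, an adhesion set is the intersection of two neighbouring bags. The torso of a bag is the graph induced on it after its adhesion sets have been made into cliques.

**Definition 4.** ($a$-structure) An $a$-near-embedding of a graph specifies at most $a$ nodes, called apices, whose deletion leaves a union $H_0\cup H_1\cup\cdots\cup H_p$, with $p\le a$, satisfying the following conditions.

(i) The graph $H_0$ is embedded in a surface of Euler genus at most $a$.

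(ii) The vortices $H_1,\ldots,H_p$ are pairwise disjoint and correspond to disjoint closed discs in the surface. Each disc meets $H_0$ only on its boundary, in exactly the nodes $u_1,\ldots,u_m$ that its vortex shares with $H_0$, in this order.

(iii) That vortex has a path decomposition $B_1,\ldots,B_m$ with $u_i\in B_i$ and $|B_i|\le a$.

An $a$-structure of $G$ is a tree decomposition together with an $a$-near-embedding of every torso. Its *saturation* is obtained from $G$ by making every adhesion set and every vortex bag a clique, and joining each apex to all other nodes of its torso.

We use the following known results.

(F1) For an absolute constant $c_0$, every $K_h$-minor-free graph with $N$ nodes has at most $c_0h^2N$ edges. This is a weak form of the bound of Kostochka (1984) and Thomason (1984).

(F2) Every $K_h$-minor-free graph has an $a$-structure with $a=h^{O(1)}$. For each fixed $h$, one can be found in polynomial time (Gorsky et al., 2025).

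(F3) The largest complete minor of a graph with an $a$-structure has order $O(a^2)$ (Joret & Wood, 2013).

### 3.2. The approximation ratio depends only on the excluded minor

The argument has two parts. Lemmas 1 and 2 lead to Theorem 1, which bounds the output of Algorithm 1 for any tame auxiliary graph with an excluded minor. Lemmas 3–5 construct such graphs, and Theorem 2 combines the two parts. All proofs appear in the Supplementary Material.

The first two lemmas concern a normalized instance. A *partial clustering of radius $r$* is a collection of disjoint connected sets, each containing a center within distance $r$ of all its nodes.

**Lemma 1.** (Extending clusters) *Consider a partial clustering of radius $r$ and any number of families of cells. Assume that (i) cells from different families are disjoint; (ii) every cell meets or is adjacent to a cluster; and (iii) the union of each family is covered by $T$ balls of radius three. In polynomial time, the existing clusters can be extended to cover all the cells, with radius $r+O\{\log^2(2T)\}$.*

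**Lemma 2.** (Covering a small set) *If $Z\subseteq V$ contains the roots, then a partial clustering that covers $Z$, has at most $2k$ clusters and has radius at most $6\lceil\log_2(|Z|/k)\rceil$ can be found in polynomial time.*

Lemma 1 is a local form of the argument of Drexler et al. (2022), and its cost does not depend on the number of families. Lemma 2 lets us mark far more than $k$ nodes at a cost logarithmic in the ratio $|Z|/k$.

**Theorem 1.** (Diameter bound) *Let $G^+\supseteq G$ be $(c,L)$-tame and $K_h$-minor-free, where $h\ge3$. With $t=\lceil2c_0h^2\rceil$ and the scale of §2.3, Algorithm 1 returns an $O\{c\log^2(hL)\}$-partition. Apart from finding the colouring in Step 4, it runs in polynomial time.*

The parameter $L$ enters only through its logarithm. The remaining task is therefore to make the number of colours small while keeping $L$ polynomial in $h$.

**Lemma 3.** (Colouring under an excluded minor) *For $h\ge3$, every family of connected sets in a $K_h$-minor-free graph has a $(2h-2,\,O(h^3))$-colouring, computable in polynomial time.*

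**Lemma 4.** (Colouring on a surface) *Every family of connected sets in a graph embedded in a surface of Euler genus $g$ has a $(10,\,O(g+1))$-colouring, computable in polynomial time from the embedding.*

**Lemma 5.** (Saturations are tame) *The saturation of an $a$-structure is $(20,\,O(a))$-tame, with colourings computable in polynomial time from the structure. Its largest complete minor has order $O(a^2)$.*

The added edges serve two purposes. They reduce the number of colours to a constant. They also enlarge the neighbourhoods examined in Step 1, so that anchors are placed where an apex or a small separator sees too many other anchors.

**Theorem 2.** (Approximation guarantee) *There are polynomial-time algorithms with the following guarantees.*

*(i) Given an $a$-structure of $G$ with $a\ge2$, the first returns an $O(\log^2a)$-partition.*

*(ii) Given only $(G,d,k)$, the second returns an $O(h\log^2h)$-partition, where $h\ge3$ is the least integer such that $G$ has no $K_h$ minor.*

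**Corollary 1.** (Specific graph classes) *For every metric and every $k$, an $\alpha$-partition can be found in polynomial time in each of the following cases:*

*(i) $\alpha=O(1)$, if $G$ is planar;*

*(ii) $\alpha=O(\log^2h)$, if $G$ has no $K_h$ minor and $h\ge3$ is fixed;*

*(iii) $\alpha=O\{\log^2(w+2)\}$, if $G$ has treewidth $w$, which need not be fixed;*

*(iv) $\alpha=O\{\log^2(g+2)\}$, if $G$ is given with an embedding of Euler genus $g$.*

**Remark 1.** (Cost of disjointness) Since $\mathrm{OPT}$ allows overlaps, part (ii) also has a purely combinatorial meaning. On a $K_h$-minor-free graph, requiring the clusters to be disjoint increases the optimal diameter by a factor of at most $O(\log^2h)$.

### 3.3. Comparison with the general lower bound

Eube & Röglin (2025) proved that, unless P = NP, connected $k$-center has no polynomial-time constant-factor approximation on general graphs. Among minor-closed classes, this is the only such case.

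**Corollary 2.** (Dichotomy) *Assume that P $\ne$ NP, and let $\mathcal G$ be a minor-closed class. Connected $k$-center, with an arbitrary metric and a graph from $\mathcal G$, has a polynomial-time constant-factor approximation if and only if $\mathcal G$ is not the class of all graphs.*

## 4. DISCUSSION

Earlier constant-factor guarantees required either low-dimensional covariates or a graph close to a tree. The results above show that excluding any fixed minor suffices. This covers the planar graphs that arise when a map is divided into contiguous regions, with no restriction on the covariates.

Several limitations remain. We have not optimized the constants, and they are large. The $O(\log^2h)$ guarantee uses (F2), which we invoke only for fixed $h$; the planar guarantee and Theorem 2(ii) do not need it. Finally, we do not show that $\log^2h$ is the best possible dependence on $h$. The square arises only in Lemma 1, so any improvement to that lemma would carry over, down to the $O(\log h)$ cost of Lemma 2.

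## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 1

We first record a basic operation, called *absorption*. Let a partial clustering of radius $r$ cover a set $A$. Consider pairwise disjoint connected sets of diameter at most $D$, each meeting or adjacent to $A$. For each such set $U$, every component of $G[U\setminus A]$ is adjacent to a node of $A$. Add the component to the cluster of that node. The clusters remain disjoint and connected. Since edges have length at most one, their radius is now at most $r+D+1$.

Fix one family. Assign each cell to the center of a covering ball that it meets, so that all its nodes are within distance four of that center. Form a graph $\Gamma$ on the at most $T$ ball centers, joining two centers when cells assigned to them intersect. Every edge of $\Gamma$ has length at most eight.

Colour $\Gamma$ in rounds by ball growing (Awerbuch, 1985; Linial & Saks, 1993). At the start of a round, all uncoloured vertices are available. Choose an available vertex, and let $B(j)$ be its ball of radius $j$ in the graph induced on the available vertices. Take the least $j$ such that $|B(j+1)|\le2|B(j)|$; then $j\le\log_2T$. Give $B(j)$ the colour of the round, and make $B(j+1)$ unavailable. Continue until no vertex is available.

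Each round colours at least half of the uncoloured vertices, so there are at most $1+\log_2T$ rounds. Distinct balls coloured in the same round are nonadjacent. Give each cell the colour of its center. The cells in a monochromatic component of the intersection graph are then assigned to centers in a single ball. Their union is connected and has diameter at most $16\log_2T+8$.

For a fixed colour, these unions are pairwise disjoint over all families, by (i). Each meets or is adjacent to a cluster, by (ii). One absorption for each colour covers every cell and increases the radius by at most
$$(1+\log_2T)(16\log_2T+9).\qquad\square$$

### S2. Proof of Lemma 2

Let $R$ be the set of roots and put $Z_0=Z$. Given $Z_i\supseteq R$, we construct $Z_{i+1}\supseteq R$ as follows.

Give each $z\in Z_i$ the initial trail $\{z\}$, and process the nodes of $Z_i\setminus R$ in any order. For such a node $z$, choose a set $S_j$ containing $z$ and a simple path in $S_j$ from $z$ to $s_j$. Extend the trail of $z$ along this path, stopping just before the first node that belongs to another trail. Such a node exists, because $s_j$ has its own trail.

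The resulting trails are disjoint cells, and the trail of each nonroot is adjacent to another trail. Partition the nonisolated vertices of the adjacency graph of the trails into stars with at least two vertices each. Call the union of the trails in a star a group, and let each isolated root form a group by itself. The groups are disjoint and connected, and they cover $Z_i$. A group has diameter at most five, since any two of its nodes are joined through at most three trails and two edges.

Let $Z_{i+1}$ consist of $R$ and one node from each group that contains no root. Every group meets $Z_{i+1}$, and
$$|Z_{i+1}\setminus R|\le|Z_i\setminus R|/2.$$
For $m=\lceil\log_2(|Z|/k)\rceil$, we have $|Z_m|\le2k$. Start with the nodes of $Z_m$ as singleton clusters, and absorb the groups of stages $m-1,\ldots,0$ in that order. Absorbing stage $i$ covers $Z_i$ and adds at most six to the radius. $\square$

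### S3. Proof of Theorem 1

It suffices to bound the diameters in a normalized instance, since the unit of distance in §2.3 is at most $2\,\mathrm{OPT}$. Put $q=2t(L+1)$.

*Number of anchors.* Each iteration of Step 1 removes a node from $W$, so the step takes polynomial time. Suppose that it creates $b$ anchors besides the roots. The anchors are disjoint and connected in $G^+$, and each new anchor is adjacent in $G^+$ to $t$ earlier ones. Contracting them gives a minor with $k+b$ nodes and at least $tb$ edges. By (F1),
$$tb\le c_0h^2(k+b)\le t(k+b)/2.$$
Hence $b\le k$.

*Covering the anchors.* At most $k(1+q)$ nodes are marked, and they include the roots. By Lemma 2, Step 2 produces at most $2k$ clusters of radius $O(\log q)$. In Step 3, let the cells of each anchor form one family. Different anchors are disjoint, and each cell contains a marked node. Lemma 1 applies with $T=q$ and adds $O(\log^2q)$ to the radius.

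*Covering the remaining nodes.* Let $W$ be the final set from Step 1. Each piece of $W$ is adjacent in $G$ to an anchor, because the set $S_j$ from which it comes is connected and has its root outside $W$. Every node of the piece is therefore within distance three of a marked node of that anchor: one unit within the piece, one across the edge, and one within a cell of the anchor.

Consider a monochromatic component of the colouring in Step 4. All its links are within distance $L$ of any one of them. Since Step 1 has stopped, they are together adjacent to fewer than $t$ anchors in $G^+$, and hence also in $G$. The pieces in this component are thus covered by at most $tq$ balls of radius three.

For a fixed colour, let the pieces in each monochromatic component form one family. Pieces from different families are disjoint, and all anchors are already covered. Lemma 1 applies with $T=tq$. After all $c$ colours have been processed, every node is covered and the radius is
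$$r=O\{c\log^2(tq)\}=O\{c\log^2(hL)\}.$$

*Number of clusters.* There are still at most $2k$ clusters, and their adjacency graph is connected. Unless there is only one cluster, Step 5 at least halves their number. Each merged cluster is connected and has diameter at most $6r+2$. $\square$

### S4. Chain distances

The next three proofs use the following notation. Let $\mathcal F$ be a family of connected sets in a graph $J$, such that every node and every edge lies inside a member. For $W\subseteq V(J)$, a piece of $W$ now means a component of $J[S\cap W]$ for some $S\in\mathcal F$.

A *chain* in $W$ from $u$ to $v$ is a sequence of pieces of $W$ in which consecutive pieces intersect, the first contains $u$ and the last contains $v$. We also allow the empty chain from $u$ to itself, and regard it as containing $u$. Let $\rho_W(u,v)$ be the least number of pieces in such a chain, and put $\rho=\rho_{V(J)}$.

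On a connected set $W$, the function $\rho_W$ is a metric that is at most one on every edge and within every piece. It can only decrease when $W$ is enlarged. If $u\in S$ and $v\in S'$, then $S$ and $S'$ are at distance at most $\rho(u,v)+1$ in $I(\mathcal F)$. To verify Definition 2, it therefore suffices to bound the $\rho$-diameter of the union of each monochromatic component.

**Lemma S1.** (Sets near shortest chains) *Let $W$ be connected, and consider $p\ge1$ shortest chains in $W$ that start at a node $x$. Let $\mathcal P$ be a family of pieces of $W$, each having a node within $\rho_W$-distance $D$ of one of the chains. Colour $P\in\mathcal P$ by the parity of*
$$\ell(P)=\min_{v\in P}\rho_W(x,v).$$
*Then the union of each monochromatic component of $I(\mathcal P)$ has $\rho_W$-diameter $O\{p(D+1)\}$.*

*Proof.* The levels $\ell(P)$ of intersecting pieces differ by at most one, so all pieces in a monochromatic component have the same level $\ell$.

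A node $y$ in the $i$th piece of a shortest chain satisfies $i-1\le\rho_W(x,y)\le i$; a smaller distance would shorten the chain. If $y$ is within distance $D$ of a piece of level $\ell$, then $|i-\ell|\le D+2$. Any two pieces of level $\ell$ near the same chain are thus within distance $O(D+1)$ of each other. The component splits into at most $p$ groups, each with a union of diameter $O(D+1)$. The intersection graph of these unions is connected, which gives the bound. $\square$

### S5. Proof of Lemma 3

Let $\mathcal F$ be the family and $J$ the graph. Delete all nodes and edges that lie inside no member, and treat components separately. The notation of §S4 then applies.

#### S5.1. Extending several connected sets

Let $W$ be connected, and let $X_1,\ldots,X_m$ be disjoint connected sets outside $W$, each adjacent to $W$. Let $A_i$ be the set of nodes of $W$ adjacent to $X_i$, and let $\mathcal P$ be the family of pieces of $W$ that meet some $A_i$. We claim that the nodes of $\bigcup\mathcal P$ can be distributed among the $X_i$ so that each $X_i$ stays connected and
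$$\rho_W(A_i,v)\le m\quad\text{for every node }v\text{ added to }X_i.\tag{1}$$

For $P\in\mathcal P$, put $f_i(P)=\min_{v\in P}\rho_W(A_i,v)$. Let $\gamma(P)$ be the least integer $\gamma\ge0$ such that none of the values $f_i(P)$ equals $\gamma+1$. One of the $m$ values is zero, so $\gamma(P)\le m-1$. Define
$$\Lambda(P)=\{i:f_i(P)\le\gamma(P)\}.$$
Suppose that $P$ and $P'$ intersect and $\gamma(P')\le\gamma(P)$. For $i\in\Lambda(P')$, we have $f_i(P)\le f_i(P')+1\le\gamma(P)+1$, and the value $\gamma(P)+1$ does not occur. Therefore
$$\Lambda(P')\subseteq\Lambda(P).\tag{2}$$

Process $\gamma=0,\ldots,m-1$ in order. At stage $\gamma$, consider each component of the intersection graph of the pieces with $\gamma(P)=\gamma$. By (2), its pieces share one index set $\Lambda$. Let $U$ be their union. We give every unassigned node of $U$ to some $X_i$ with $i\in\Lambda$, as follows.

If no node of $U$ has been assigned, then $U$ meets some $A_i$, and this $i$ belongs to $\Lambda$. Give $U$ to $X_i$. Otherwise, each component of the unassigned part of $U$ is adjacent to a node of $U$ assigned at an earlier stage. Give the component to the owner of that node, whose index lies in $\Lambda$ by (2) and induction.

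Connectivity is preserved. A node given to $X_i$ lies in a piece with $f_i(P)\le m-1$, which proves (1).

#### S5.2. The decomposition

We partition $V(J)$ into connected *parts*, ordered by their time of creation. A *zone* is a component of the graph induced on the unassigned nodes, and $N(W)$ is the set of parts adjacent to a zone $W$. Each zone carries a list of parts that contains $N(W)$. Initially, the only zone is $V(J)$ and its list is empty. Process a zone $W$ by one of two operations.

(a) Suppose that its list equals $N(W)$. Choose $x\in W$. For each $Y\in N(W)$, choose a shortest chain in $W$ from $x$ to a node adjacent to $Y$. Create a part $X$ consisting of $x$ and these chains. Call this initial set the *skeleton* of $X$, and record $W_X=W$ and $N_X=N(W)$. The zones that remain inside $W$ inherit its list, with $X$ added.

(b) Otherwise, choose a listed part $Y\notin N(W)$. Apply §S5.1 to the parts in $N(W)$ that are younger than $Y$, if there are any. This assigns every piece of $W$ adjacent to such a part. The zones that remain inside $W$ inherit its list, with $Y$ discarded.

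The operations form a recursion tree. Along a branch, there are at most $n$ operations of type (a), and no more of type (b) than of type (a). Zones at the same depth are disjoint, so the construction takes polynomial time.

The parts in $N(W)$ are always pairwise adjacent. Indeed, operation (a) creates a part adjacent to all of them, and operation (b) enlarges only parts already in $N(W)$. Together with $W$, they form a complete minor. Hence $|N(W)|\le h-2$.

Each part $X$ stays inside $W_X$. We claim that
$$\text{every node of }X\text{ is within }\rho_{W_X}\text{-distance }h^2\text{ of its skeleton.}\tag{3}$$
The part $X$ grows only when an older part is discarded. Along any branch below the creation of $X$, these discarded parts are distinct members of $N_X$, so this happens at most $h-2$ times. When $X$ grows into a zone $W$, (1) puts each new node within distance $h$ of a node of $X$ adjacent to $W$. That node was assigned earlier on the same branch, because it shared a zone with $W$ until it was assigned. Induction along the branch proves (3).

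#### S5.3. The colouring

For $S\in\mathcal F$, let $\operatorname{top}(S)$ be the oldest part that meets $S$ in the final partition. If $\operatorname{top}(S)=X$, then
$$S\subseteq W_X,\tag{4}$$
because $S$ is connected and every node outside $W_X$ adjacent to $W_X$ belongs to a part older than $X$.

Suppose that $S$ and $S'$ share a node $v$, and that $Y=\operatorname{top}(S)$ is older than $X=\operatorname{top}(S')$. We show that
$$Y\in N_X.\tag{5}$$
By (4), $v$ lies in both $W_X$ and $W_Y$, so $X$ was created on a branch below the creation of $Y$. If (5) fails, then $Y$ was discarded on this branch, at some zone $W\supseteq W_X$ not adjacent to $Y$. The part $Y$ never subsequently enters $W$. Since $S$ meets $Y$, it is not contained in $W$.

The component of $J[S\cap W]$ containing $v$ is therefore adjacent to a node of $S$ in some part of $N(W)$. This part is not $Y$, and it is not older than $Y=\operatorname{top}(S)$. It is thus younger than $Y$, so operation (b) assigned that entire component. This contradicts the fact that $v$ was unassigned when $X$ was created, and proves (5).

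Colour the parts in order of creation with $h-1$ colours, giving $X$ a colour unused on $N_X$. Give each $S\in\mathcal F$ the colour of $\operatorname{top}(S)$. By (5), intersecting members of the same colour have the same top part.

By (3) and (4), the members with top part $X$ satisfy the hypotheses of Lemma S1 in $W_X$, with $p\le h$ and $D=h^2$. Refine their colour by the parity in that lemma. This uses $2h-2$ colours in total, and the union of each monochromatic component has $\rho$-diameter $O(h^3)$. $\square$

### S6. Proof of Lemma 4

As before, assume that $J$ is connected and that every node and edge lies inside a member. The induced rotation system, with its edge signatures, gives a cellular embedding in a surface $\Sigma$ of Euler genus at most $g$. The space $H_1(\Sigma;\mathbb Z_2)$ is the cycle space of $J$ modulo the face boundaries, and has dimension at most $g$.

Fix a node $x$. For each node $v$, choose a shortest chain from $x$ to $v$, and a walk $\omega_v$ from $x$ to $v$ inside the union of that chain. The closed walks $\omega_u+uv+\omega_v$, over all edges $uv$, span the cycle space modulo two. By Gaussian elimination, select at most $g$ of them whose classes span $H_1(\Sigma;\mathbb Z_2)$. Let $Z$ consist of $x$ and the at most $2g$ corresponding chains.

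Every cycle of $J-Z$ is disjoint from the selected walks, so its mod-two intersection number with every homology class is zero. A regular neighbourhood of a component of $J-Z$ is therefore a surface with boundary whose intersection form vanishes. The rank of that form equals the Euler genus of the neighbourhood. Hence $J-Z$ is planar.

Apply Lemma 3 with $h=5$ to the members disjoint from $Z$. This gives an $(8,O(1))$-colouring of that subfamily. Apply Lemma S1, with $D=0$ and $p\le2g+1$, to the members that meet $Z$, using two further colours. Together these form a $(10,O(g+1))$-colouring. $\square$

### S7. Proof of Lemma 5

Let $G^+$ be the saturation. Two nodes that lie together in more than one bag also lie together in an adhesion set of each such bag. Edges added for one torso therefore introduce no further edges in any other torso. Completing vortex bags and joining apices preserves an $a$-near-embedding. Thus $G^+$ has an $a$-structure, and (F3) bounds its complete minors.

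For tameness, let $J$ be a component of some $G^+[W]$; we may assume that it has at least two nodes. Let $\mathcal F$ be a family of connected sets of $J$ that includes all its edges. Restrict the bags to $V(J)$, and root the decomposition tree at a bag containing a chosen node $x$. We reduce to a single torso by layering, a standard device for metric decompositions (Klein et al., 1993; Bonamy et al., 2024).

#### S7.1. Reduction to one torso

Put $\ell(S)=\min_{v\in S}\rho(x,v)$. Use separate palettes of ten colours for even and odd levels. Intersecting members have levels differing by at most one. It therefore suffices to colour each component $\mathcal C$ of the intersection graph of the members at a fixed level $\ell$.

The set $U=\bigcup\mathcal C$ is connected, so the bags meeting it form a subtree. Let $B$ be the highest of these bags. For $v\in U\cap B$, put $\pi(v)=\{v\}$. A node $v\in U\setminus B$ occurs only in the subtree of one child $B'$ of $B$; for such a node, put $\pi(v)=B\cap B'$. We claim that
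$$\rho(v,y)\le4\qquad(v\in U,\ y\in\pi(v)).\tag{6}$$

Only the case $v\notin B$ needs proof. The set $\pi(v)$ is a clique. It meets $U$, because $U$ connects $v$ to $B$. Hence all its nodes are at distance at least $\ell-1$ from $x$. A shortest chain from $x$ to $v$ has at most $\ell+1$ pieces, and it meets the separator $\pi(v)$ because $x$ lies in the root bag. A piece that meets $\pi(v)$ has index at least $\ell-1$ in the chain. Some node of $\pi(v)$ is thus within distance three of $v$, and (6) follows.

For $S\in\mathcal C$, the set $\pi(S)=\bigcup_{v\in S}\pi(v)$ is connected in $J[B]$. To see this, consider an edge $vv'$ inside $S$. If both ends lie in $B$, their images are adjacent. If only $v'$ lies in $B$, then $v'\in\pi(v)$. If neither does, then $\pi(v)=\pi(v')$.

If $B$ contains an apex of its torso, then $B$ has $\rho$-diameter at most two. By (6), $U$ has $\rho$-diameter at most ten, and one colour suffices.

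#### S7.2. A torso without apices

Otherwise, start from the embedded graph $H_0$ of this torso. In the disc of each vortex, draw a path of new nodes $y_1,\ldots,y_m$, and join $y_i$ to the boundary node $u_i$. The resulting graph $H^*$ is embedded in the same surface.

For $v\in B$, let $\phi(v)$ contain $v$ itself if $v\in V(H_0)$, together with every new node $y_i$ whose vortex bag contains $v$. This set is nonempty. It is connected in $H^*$, since the vortex bags containing $v$ are consecutive and $u_i\in B_i$.

Every edge of $J[B]$ is an edge of $H_0$ or lies inside a vortex bag, so the images of its ends are adjacent or intersect. Hence
$$S^*=\bigcup_{v\in\pi(S)}\phi(v)$$
is connected in $H^*$ for each $S\in\mathcal C$. Lemma 4 gives a $(10,O(a))$-colouring of these sets. Give $S$ the colour of $S^*$.

Intersecting members have intersecting images. Conversely, if $S^*$ and $S'^*$ intersect, then $\pi(S)$ and $\pi(S')$ either share a node or meet a common vortex bag, which is a clique in $G^+$. By (6), every node of $S$ is then within $\rho$-distance
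$$1+4+1+4+1=11$$
of every node of $S'$.

The images of two members in a monochromatic component lie in one monochromatic component of the images. They are therefore joined by a sequence of $O(a)$ successively intersecting images. The union of each monochromatic component of $\mathcal C$ thus has $\rho$-diameter $O(a)$. Every step takes polynomial time. $\square$

### S8. Proof of Theorem 2

For part (i), take $G^+$ to be the saturation. By Lemma 5, Theorem 1 applies with $c=20$, $L=O(a)$ and $h=O(a^2)$, and gives the factor $O(\log^2a)$.

For part (ii), take $G^+=G$. Lemma 3 applies to every induced subgraph, so $G$ is $(2h-2,O(h^3))$-tame. Theorem 1 gives the factor $O(h\log^2h)$. To avoid requiring $h$ as input, try each of the values $3,\ldots,n+2$. Discard any run that violates the bounds in Lemma 3 or returns an infeasible partition, and keep the best remaining output. $\square$

### S9. Proof of Corollaries 1 and 2

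Corollary 1(i) is Theorem 2(ii) with $h\le5$. Part (ii) follows from (F2) and Theorem 2(i). For part (iii), a tree decomposition of width $O\{(w+1)\log(w+2)\}$ can be found in polynomial time (Amir, 2010). Declaring all nodes of each bag to be apices turns it into an $a$-structure with $a$ of the same order. For part (iv), the embedding is a $(g+2)$-structure with a single bag.

For Corollary 2, suppose that $\mathcal G$ omits a graph with $h$ nodes. Since $\mathcal G$ is minor-closed, none of its members has a $K_h$ minor, and Corollary 1(ii) gives a constant factor. If $\mathcal G$ is the class of all graphs, the hardness theorem of Eube & Röglin (2025) rules out a constant factor. $\square$
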